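# Locating a Minisum Annulus in a Normed Space

Claude

*Autonomous unpublished manuscript*

## The Norms with the Incidence Property

### Abstract

A minisum annulus has a given width $t\ge 0$, and its centre and radius are chosen to minimize the weighted sum of its distances to finitely many demand points. In the Euclidean plane, an optimal annulus that leaves some point uncovered has at least two demand points on its boundary. We determine all norms on $\mathbb R^d$, $d\ge2$, with this incidence property, when the same norm defines the annulus and measures the distances. For $d\le 7$ they are exactly the Euclidean norms. For $d\ge 8$ there is also a family of non-Euclidean norms, described by an ordinary differential equation. Under all these norms the property holds at every local optimum of finite radius and positive cost, and two cannot be replaced by three. Under every other norm, and for every width, there is an instance with equal weights whose optimal annuli have at most one demand point on the boundary. The results include the minisum circle and sphere problems ($t=0$).

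## Chapter 1. Introduction

### 1.1 Introducing the Incidence Property

Many location problems ask for a facility with a shape, such as a line, a circle or a ring. Their objective functions are usually not convex. Exact methods therefore rely on **incidence properties**, which force an optimal facility to touch some demand points and so reduce the set of candidates.

Brimberg, Juel and Schöbel [4] proved that an optimal minisum circle in the Euclidean plane can be taken through two demand points. Alkhalifa [1, Theorem 2.1] treated an annulus of given width, which serves the points it covers at no cost. He showed that every optimal annulus has two demand points on its boundary, provided that the points cannot all be covered (see also Alkhalifa and Brimberg [2]). His exact algorithm rests on this theorem, and he proposed general norms as a direction for future work.

For zero width, Euclidean spheres in higher dimensions are studied by Nievergelt [15] and Körner [11]. General norms are studied by Brimberg *et al.* [3], Körner [11], and Körner, Martini and Schöbel [12]. These works give one-point incidence and halving properties, and finite candidate sets for polyhedral norms. It is understood there that the second boundary point can be lost for particular norms. To our knowledge, the norms for which it is guaranteed have not been determined, even for circles in the plane.

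### 1.2 The Incidence Property under a General Norm

We settle this question for all dimensions $d\ge2$ and all widths $t\ge0$, with no assumption of smoothness or strict convexity. In addition to the Euclidean norms, the answer contains a family that we call **exceptional**. It is defined in Section 2.2 and exists exactly when $d\ge8$.

- Under a Euclidean or exceptional norm, every locally optimal annulus of finite radius and positive cost has at least two demand points on its boundary (Theorem 2.1). With suitable weights there are exactly two (Theorem 4.1).
- Under any other norm, there is an instance with unit weights in which optimal annuli exist, have positive cost, and have at most one demand point on the boundary (Theorem 4.1).

Several ideas come from earlier work. The proof of Theorem 2.1 uses the Laplacian argument of [4] and [1], and we claim no novelty for its Euclidean case. Our contribution is to apply that argument in a subspace, to construct the norms for which it then works, and to prove that the property fails for all remaining norms.

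The classification leads to the equation $\Delta u=(k-1)/u$ on $\mathbb R^k$. Meadows [14] studied this equation and showed that its stability behaviour changes at $k=7$, which is the source of our threshold. Lemma 3.1 is known for smooth bodies of positive curvature (McCoy [13]), and we adapt the proof of Ivaki and Milman [10, Theorem 1.6]. The comparison with a dilation field in Lemma 3.2 is modelled on the theory of minimal cones; see Hardt and Simon [9]. Guo and Wei [8] give related symmetry results.

### 1.3 Overview

In Chapter 2 we introduce the model and the exceptional norms, and prove the incidence property for them. In Chapter 3 we find all norms that satisfy the differential equation used in that proof. In Chapter 4 we show that a norm which does not satisfy it admits a counterexample. Chapter 5 contains a summary and some open questions.

## Chapter 2. The Minisum Annulus under a General Norm

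### 2.1 Notation

Let $N=\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$. The standard Euclidean length is written $|\cdot|$, and $e_1$ is the first coordinate vector.

a) *Parameters*

- $D_1,\dots,D_n\in\mathbb R^d$ are distinct demand points.
- $w_i>0$ is the weight of $D_i$.
- $t\ge0$ is the width.

b) *Decision Variables*

- $X\in\mathbb R^d$ is the centre.
- $r\in[0,\infty)$ is the inner radius.

c) *Objective Function*

Put $d_i(X)=\|D_i-X\|$ and $A(X,r)=\{Y: r\le\|Y-X\|\le r+t\}$. The distance from $D_i$ to $A(X,r)$ is $c_t(d_i(X)-r)$, where $c_t(s)=\max\{s-t,-s,0\}$. We minimize the cost

$$f(X,r)=\sum_{i=1}^n w_i\,c_t(d_i(X)-r).$$

The point $D_i$ is *on the boundary* if $d_i(X)\in\{r,r+t\}$. The uncovered points are indexed by $J^-=\{i:d_i(X)<r\}$ and $J^+=\{i:d_i(X)>r+t\}$. An annulus is *locally optimal* if $(X,r)$ is a local minimum of $f$. We will use the inequalities

$$|s|-t\le c_t(s)\le|s|,\qquad c_t(a-r)+c_t(b-r)\ge|a-b|-t. \tag{2.1}$$

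**Note.** *All radii here are finite. The limiting strip problem is treated by Brimberg, Schieweck and Schöbel [5]. The assumption $f>0$ is needed, since an annulus may contain all the demand points in its interior.*

### 2.2 Properties

**Lemma 2.1.** *Under any norm, a locally optimal annulus of positive cost has $r>0$.*

*Proof.* Suppose $r=0$. Choose $j\in J^+$, put $u=(D_j-X)/d_j(X)$, and consider $A(X+\varepsilon u,\varepsilon)$. For small $\varepsilon>0$ and every $i$, including the case $D_i=X$,

$$0\le d_i(X+\varepsilon u)-\varepsilon\le d_i(X).$$

Since $c_t$ is nondecreasing on $[0,\infty)$, no term of $f$ increases. The $j$th term decreases by $2\varepsilon w_j$, a contradiction. □

For an integer $k\ge2$ we always write $m=k-1$. Let $\varphi_k$ be the solution of

$$\varphi''+\frac m\rho\,\varphi'=\frac m\varphi,\qquad \varphi(0)=1,\quad\varphi'(0)=0. \tag{2.2}$$

It exists and is unique on $[0,\infty)$ [14, Theorem 9]. The function $u(y)=\varphi_k(|y|)$ is a smooth positive solution of $\Delta u=m/u$ on $\mathbb R^k$, and $\varphi_k''(0)=m/(m+1)$.

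We call $N$ **Euclidean** if it comes from an inner product. We call it **exceptional** if, for some $k$ with $7\le k<d$, there are linear coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ and a norm $\sigma$ on $\mathbb R^{d-k}$ such that

$$N(y,0)=|y|,\qquad N(y,z)=\sigma(z)\,\varphi_k\!\left(\frac{|y|}{\sigma(z)}\right)\quad(z\ne0). \tag{2.3}$$

**Lemma 2.2.** *For $k\ge7$, the function $\varphi_k$ is convex and has positive derivative on $(0,\infty)$. For every $d>k$ and every norm $\sigma$ on $\mathbb R^{d-k}$, formula (2.3) defines a norm, and this norm is not Euclidean.*

*Proof.* Write $\varphi=\varphi_k$, $p=\varphi'$ and $q=\rho/\varphi$. Then

$$\rho p'=m(q-p),\qquad \rho q'=q(1-pq). \tag{2.4}$$

We claim that

$$2q-1<p<q\quad\text{for all }\rho>0. \tag{2.5}$$

This holds for small $\rho$, because $p\sim m\rho/(m+1)$ and $q\sim\rho$. Suppose that it first fails at $\rho_0$. There $2q-1\le p\le q$, so $0<q\le1$. We have three cases.

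(i) **$q=1$.** Then $p=1$. But $(1,1)$ is an equilibrium of (2.4), which is autonomous in $\log\rho$, so it cannot be reached at a finite $\rho_0$.

(ii) **$q<1$ and $p=q$.** Then $\rho(q-p)'=q(1-q^2)>0$.

(iii) **$q<1$ and $p=2q-1$.** Then $\rho(p-2q+1)'=(1-q)\big(m-2q(1+2q)\big)>0$, because $m\ge6$.

In (ii) and (iii), a function that is positive before $\rho_0$ vanishes at $\rho_0$ with positive derivative. This is impossible, so (2.5) holds.

By (2.4) and (2.5), $p$ and $q$ are increasing and $0<p<q<1$. Their limits at infinity form an equilibrium with $q>0$, so both limits are $1$. Thus $\varphi$ is convex, $\varphi(\rho)/\rho\to1$, and $\varphi-\rho\varphi'=\varphi(1-pq)>0$.

It follows that $\Phi(a,s)=s\varphi(a/s)$, extended by $\Phi(a,0)=a$, is continuous on $[0,\infty)^2$ and nondecreasing in each variable. It is homogeneous, positive away from $0$, and convex, being the perspective of a convex function. Hence $N(y,z)=\Phi(|y|,\sigma(z))$ is a norm.

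If $N$ were Euclidean and $\sigma(z)=1$, then $N(\rho e_1,z)^2$ would be an even quadratic polynomial in $\rho$, necessarily $1+\rho^2$. This would give $\varphi''(0)=1$, which is false. □

For a Euclidean norm we put $k=d$, omit $z$, and choose coordinates with $N(y)=|y|$. For both kinds of norm, $N$ is then smooth in $y$ wherever $(y,z)\ne0$, and

$$\Delta_yN=\frac mN. \tag{2.6}$$

**Theorem 2.1.** *Let $d\ge2$ and $t\ge0$, and let the norm be Euclidean or exceptional. Then every locally optimal annulus of positive cost has at least two demand points on its boundary.*

*Proof.* Suppose that $A(X,r)$ is such an annulus and has at most one demand point on its boundary. By Lemma 2.1, $r>0$. Let $P$ be that demand point if there is one, and otherwise any point with $\|P-X\|=r$.

For small $y\in\mathbb R^k$ put $X_y=X+(y,0)$, $s(y)=\|P-X_y\|$ and $r_y=r+s(y)-s(0)$. The point $P$ stays on the boundary of $A(X_y,r_y)$, and $J^-$ and $J^+$ do not change. Therefore

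$$g(y)=\sum_{i\in J^-}w_i\big(s(y)-d_i(X_y)\big)+\sum_{i\in J^+}w_i\big(d_i(X_y)-s(y)\big)$$

differs from $f(X_y,r_y)$ by a constant and has a local minimum at $0$. There are two cases.

(i) **$X$ is not a demand point.** Then $g$ is smooth near $0$, and (2.6) gives

$$\frac{\Delta g(0)}m=\sum_{i\in J^-}w_i\Big(\frac1{s(0)}-\frac1{d_i(X)}\Big)+\sum_{i\in J^+}w_i\Big(\frac1{d_i(X)}-\frac1{s(0)}\Big).$$

Every term is negative because $r\le s(0)\le r+t$. There is at least one term because $f>0$. So $\Delta g(0)<0$.

(ii) **$X=D_j$.** Then $j\in J^-$, and $g(y)+w_j|y|$ is smooth near $0$. So $g(y)+g(-y)-2g(0)=-2w_j|y|+O(|y|^2)$, which is negative for small $y\neq0$.

Both cases contradict the local minimum. □

The next example shows how the conclusion can fail under another norm.

**Example 2.1.** Use the maximum norm in the plane, with $t=2$ and unit weights. Take four outer points $(\pm20,\pm20)$, four inner points $(\pm14,0)$ and $(0,\pm14)$, and a ninth point $(17,0)$.

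To bound the cost of the first eight points we may assume, by symmetry, that $X=(x_1,x_2)$ with $x_1\ge x_2\ge0$. If $x_1\ge7$, then by (2.1) the points $(-20,-20)$ and $(14,0)$ together cost at least $18$. If $x_1\le7$, the distances from $X$ to the outer points sum to $80+2x_1$, and those to the inner points sum to $56$. The cost is then at least $16+2x_1$.

Hence the optimal value is $16$, and the optimal annuli are $A(0,r)$ for $15\le r\le17$. Only the ninth point is ever on their boundary.

## Chapter 3. Finding the Norms that Satisfy the Laplacian Identity

Equation (2.6) has a form that does not depend on coordinates. For a symmetric matrix $Q$, write $\Delta_Q=\sum_{i,j}Q_{ij}\partial_i\partial_j$. We call $Q$ **adapted** to $N$ if $Q$ is nonzero and positive semidefinite and, for some constant $\lambda$,

$$\Delta_QN=\frac\lambda N\quad\text{in the sense of distributions on }\mathbb R^d\setminus\{0\}. \tag{3.1}$$

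We use three standard facts from Gilbarg and Trudinger [7, Chapters 3, 4, 6 and 8].

- **(E1)** Local bounds on $u$ and $\Delta u$ give interior $C^{1,\alpha}$ bounds on $u$ for $0<\alpha<1$. If $\Delta u$ is locally $C^{j,\alpha}$, then $u$ is locally $C^{j+2,\alpha}$. In particular, continuous positive solutions of $\Delta u=\lambda/u$ are smooth.
- **(E2)** A nonnegative solution of $\Delta u+Vu=0$ on a connected open set satisfies $\max_Ku\le C\min_Ku$ on each compact $K$. The constant depends only on the sets and on local bounds for $|V|$.
- **(E3)** A smooth solution of $\Delta u+B\cdot\nabla u=0$ on a closed ball, with $B$ continuous, attains its maximum and minimum on the boundary.

Let $\Sigma$ be the Euclidean unit sphere of $\mathbb R^k$. The eigenvalues of $-\Delta_\Sigma$ are $\ell(\ell+m-1)$ for $\ell=0,1,\dots$. The eigenfunctions for $\ell=1$ are the linear functions.

**Lemma 3.1.** *Let $k\ge2$, and let $h$ be a norm on $\mathbb R^k$ that is smooth and satisfies $h\Delta h=\lambda$ away from $0$. Then $h(y)=a|y|$ for some $a>0$, and $\lambda=ma^2$.*

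*Proof.* The functions $g_i=h\,\partial_ih$ are odd and homogeneous of degree one. Since $\Delta\partial_ih=-\lambda\,\partial_ih/h^2$, the product rule gives $\Delta g_i=2(\nabla^2h\,\nabla h)_i$. On $\Sigma$ we also have $\Delta g_i=\Delta_\Sigma g_i+mg_i$. Hence

$$2\int_\Sigma h\,\nabla h^{T}\nabla^2h\,\nabla h=\sum_i\int_\Sigma\big(mg_i^2-|\nabla_\Sigma g_i|^2\big)\le0.$$

The inequality holds because each $g_i$ has mean zero and $m$ is the first nonzero eigenvalue.

By convexity, $\nabla^2h$ is positive semidefinite, so $\nabla^2h\,\nabla h=0$. Thus $|\nabla h|$ is constant. At a maximum or minimum of $h$ on $\Sigma$ we have $|\nabla h|=h$. Therefore $h$ is constant on $\Sigma$. □

**Lemma 3.2.** *Let $k\ge2$. Let $u$ be a smooth, positive, convex solution of $\Delta u=m/u$ on $\mathbb R^k$ such that $u(y)-|y|$ is bounded. Then $k\ge7$, and there is $\tau\in\mathbb R^k$ with*

$$\lim_{\rho\to\infty}\big(u(\rho\theta)-\rho\big)=-\tau\cdot\theta\quad(\theta\in\Sigma),\qquad u(y)=u(\tau)\,\varphi_k\!\left(\frac{|y-\tau|}{u(\tau)}\right).$$

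*Proof.* Put $v=u-|y|$ and $v_R(y)=v(Ry)$. Away from $0$,

$$\Delta v_R+V_Rv_R=0,\qquad V_R(y)=\frac{mR}{|y|\,u(Ry)}. \tag{3.2}$$

As $R\to\infty$, $V_R$ tends locally uniformly to $m/|y|^2$. The limiting equation is

$$\Delta\bar v+\frac m{|y|^2}\,\bar v=0\quad\text{on }\mathbb R^k\setminus\{0\}. \tag{3.3}$$

**Step 1: Finding the centre.** Along each ray from $0$, the function $v$ is convex and bounded. It is therefore nonincreasing, with a limit $b(\theta)$. By (E1), $v_R$ converges to $b(y/|y|)$ in $C^1$ on compact subsets of $\mathbb R^k\setminus\{0\}$, and the limit solves (3.3). Thus $\Delta_\Sigma b+mb=0$, so $b(\theta)=-\tau\cdot\theta$ for some $\tau$.

The convergence is uniform on $\Sigma$, so $u(y)-|y-\tau|\to0$ at infinity. We translate $u$ so that $\tau=0$. Now $v$ is nonincreasing and tends to $0$ along every ray, so $v\ge0$. Since $v(0)=u(0)>0$, (E2) shows that $v>0$ everywhere.

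**Step 2: The behaviour at infinity.** Put $\bar v_R=v_R/v_R(e_1)$. By (E1) and (E2), every sequence $R\to\infty$ has a subsequence along which $\bar v_R$ converges, locally in $C^1$, to a positive solution $\bar v$ of (3.3).

For a spherical harmonic $H$ of degree $\ell$, put $a_H(\rho)=\int_\Sigma\bar v(\rho\theta)H(\theta)\,d\theta$. This function solves

$$\rho^2a''+m\rho a'+\big(m-\ell(\ell+m-1)\big)a=0,$$

whose characteristic exponents are

$$\gamma_\ell^\pm=-\frac{m-1}2\pm\sqrt{\frac{m^2-6m+1}4+\ell(\ell+m-1)}.$$

For $H=1$ the solution $a_1$ is positive. If $1\le m\le5$, the exponents $\gamma_0^\pm$ are not real, and every nonzero real solution changes sign. Hence $m\ge6$, that is, $k\ge7$.

For $\ell\ge1$ we now have $\gamma_\ell^-<\gamma_0^-<\gamma_0^+<\gamma_\ell^+$. Positivity of $\bar v$ gives $|a_H|\le(\max|H|)\,a_1$. Letting $\rho\to\infty$ and $\rho\to0$ shows that both coefficients in $a_H=\alpha\rho^{\gamma_\ell^+}+\beta\rho^{\gamma_\ell^-}$ vanish. So every limit $\bar v$ is radial.

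**Step 3: Symmetry.** Fix $i\ne j$ and put

$$\psi=y_i\partial_ju-y_j\partial_iu,\qquad \zeta=u-y\cdot\nabla u.$$

At the point $R\theta$, the ratio $\psi/v$ equals the value of $(y_i\partial_j\bar v_R-y_j\partial_i\bar v_R)/\bar v_R$ at $\theta$. By Step 2, $\psi/v\to0$ uniformly at infinity.

Since $v$ is nonincreasing along rays, $\zeta=v-y\cdot\nabla v\ge v>0$ for $y\ne0$. Also $\zeta(0)=u(0)>0$. Hence $\psi/\zeta$ is smooth and tends to $0$ at infinity.

Differentiating $\Delta u=m/u$ gives $\Delta\psi=-m\psi/u^2$ and $\Delta\zeta=-m\zeta/u^2$. Consequently

$$\Delta(\psi/\zeta)+2\nabla\log\zeta\cdot\nabla(\psi/\zeta)=0.$$

By (E3) on large balls, $\psi=0$. This holds for all $i\neq j$, so $u$ is radial. Uniqueness in (2.2), after scaling, gives the stated formula. □

**Theorem 3.1.** *A norm on $\mathbb R^d$, $d\ge2$, has an adapted matrix if and only if it is Euclidean or exceptional. The matrix is then unique up to a positive factor, and $\lambda>0$.*

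*Proof.* For a Euclidean or exceptional norm, (2.6) and integration by parts in $y$ show that the matrix $Q_0$ with $\Delta_{Q_0}=\Delta_y$ is adapted.

Conversely, let $Q$ be adapted, with rank $k$. Choose linear coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ in which $\Delta_Q=\Delta_y$. Test (3.1) with products of a function of $y$ and a function of $z$, and use the continuity of $N$. We find that every slice $u=N(\cdot,z)$ satisfies $\Delta u=\lambda/u$, on $\mathbb R^k$ if $z\ne0$ and on $\mathbb R^k\setminus\{0\}$ if $z=0$. By (E1), the slices are smooth on these sets.

Suppose $k=1$. The slice $z=0$ is a multiple of $|y|$, so $\lambda=0$. A slice with $z\ne0$ is then affine and positive, hence constant, which is impossible for a norm.

So $k\ge2$, and Lemma 3.1 gives $N(y,0)=a|y|$ and $\lambda=ma^2>0$. After rescaling $y$ we may assume $N(y,0)=|y|$ and $\Delta_yN=m/N$. If $k=d$, the norm is Euclidean.

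Let $k<d$. Since $\big|N(y,z)-|y|\big|\le N(0,z)$, Lemma 3.2 applies to every slice with $z\ne0$. It gives $k\ge7$ and a vector $\tau(z)$. With $\tau(0)=0$, we have for all $z$

$$-\tau(z)\cdot\theta=\lim_{\rho\to\infty}\big(N(\rho\theta,z)-\rho\big).$$

The right side is convex in $z$. Applying this to both $\theta$ and $-\theta$ shows that $\tau$ is linear. Hence $\sigma(z)=N(\tau(z),z)$ is a norm, and $N$ has the form (2.3) in the coordinates $(y-\tau(z),z)$.

It remains to prove uniqueness. Write an adapted matrix as $LL^T$ with $L$ injective. We have shown that $N(Ly)=a|y|$. So the range of the matrix determines $L$ up to a scalar and an orthogonal factor on the right. Thus adapted matrices with the same range are proportional. If $Q$ and $Q'$ are adapted, then $Q+Q'$ and $2Q+Q'$ are adapted and have the same range. They are therefore proportional, and so are $Q$ and $Q'$. □

## Chapter 4. Instances with Few Boundary Points

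### 4.1 Continuous Demand

We first build a continuous distribution of demand whose best sphere has centre $0$ and lies in a gap of the distribution. We then replace the distribution by finitely many points.

**Lemma 4.1.** *Let $\Pi\neq\{0\}$ be a subspace of $\mathbb R^d$ that does not contain the range of any adapted matrix. Then there are smooth, even probability densities $g^+$ and $g^-$, compactly supported in $\{N>1\}$ and $\{0<N<1\}$ respectively, such that the smooth even function*

$$G(X)=\int\big(g^+(Y)-g^-(Y)\big)\,\|Y-X\|\,dY$$

*has a Hessian at $0$ that is positive definite on $\Pi$.*

*Proof.* We have $\nabla^2G(0)=\int N\,\nabla^2(g^+-g^-)$. As $g^+$ and $g^-$ vary, the restrictions of these forms to $\Pi$ make up a convex set. Suppose that this set misses the open cone of positive definite forms. By separation, there is a nonzero positive semidefinite $Q$, with range in $\Pi$, such that

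$$\int N\,\Delta_Qg^+\le\int N\,\Delta_Qg^-\quad\text{for all such }g^+,g^-.$$

Choose $\lambda$ between the supremum of the left side and the infimum of the right side.

The distribution $\Delta_QN$ is even, so it is enough to test it on even functions. It is nonnegative because $N$ is convex. Hence $0\le\Delta_QN\le\lambda$ on $\{N>1\}$ and $\Delta_QN\ge\lambda$ on $\{0<N<1\}$. Since $\Delta_QN$ is homogeneous of degree $-1$, for every $s>0$ we get

$$0\le\Delta_QN\le\lambda/s\ \text{ on }\{N>s\},\qquad \Delta_QN\ge\lambda/s\ \text{ on }\{0<N<s\}.$$

The first inequality shows that $\Delta_QN$ has a locally bounded density away from $0$. Letting $s$ run through the positive rationals shows that this density equals $\lambda/N$ almost everywhere. So $Q$ is adapted, a contradiction. □

We treat two cases together. Each has a subspace $\Pi$ and a set $T$ of *anchors* on the unit sphere.

- **Case I: $N$ is neither Euclidean nor exceptional.** Take $\Pi=\mathbb R^d$ and $T=\{e\}$, where $e$ is any vector with $\|e\|=1$.
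- **Case II: $N$ is Euclidean or exceptional.** In the coordinates of (2.6), take $\Pi=\{y_1=0\}$ and $T=\{e,-e\}$, where $e=(e_1,0)$.

By Theorem 3.1, Lemma 4.1 applies in both cases. Put $\omega(X)=0$ in Case I, and $\omega(X)=\big|\,\|e+X\|-\|e-X\|\,\big|$ in Case II.

**Lemma 4.2.** *In both cases there are finite measures $\mu^+$ and $\mu^-$ of equal total mass, compactly supported in $\{N>1\}$ and $\{N<1\}$ respectively, and constants $\beta>0$ and $\delta\in(0,1)$, with the following property. The function*

$$F(X,r)=\int\big|\,\|Y-X\|-r\,\big|\,d(\mu^++\mu^-)(Y)$$

*satisfies, for all $X$ and $r$,*

$$F(X,r)+\omega(X)\ge F(0,1)+\beta\min\{\|X\|^2,\delta^2\}.$$

*Proof.* **Step 1: A local minimum.** Take $g^\pm$ and $G$ from Lemma 4.1. Since $G$ is even, $\nabla G(0)=0$. We claim that for some $\kappa>0$ and $\delta\in(0,1)$,

$$G(X)+\omega(X)\ge G(0)+\kappa\|X\|^2\quad\text{whenever }\|X\|\le\delta. \tag{4.1}$$

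In Case I this is Taylor's theorem.

In Case II, write $X=(y,z)$. For $|y|\le1$ we have $\big||e_1+y|-|e_1-y|\big|\ge|y_1|$. For an exceptional norm, Lemma 2.2 also gives $\partial_a\Phi(a,s)\ge\varphi_k'(1)>0$ when $a>s\ge0$. So for both kinds of norm there is $c>0$ with $\omega(X)\ge c|y_1|$ near $0$. The Hessian form of $G$ at $0$ becomes positive definite after a large multiple of $y_1^2$ is added. Near $0$, the term $c|y_1|$ is at least that multiple. This proves (4.1).

**Step 2: Adding pairs of heavy points.** By Alexandrov's theorem [6, Section 6.4], a convex function has a second-order Taylor expansion at almost every point. By homogeneity, such points of $N$ are dense in its unit sphere. Choose a finite set $U=-U$ of them that comes within distance $\delta/2$ of every unit vector, and let $K$ be its cardinality.

For $u\in U$ and $s>0$ put

$$\Gamma_u(s)=\|su-X\|+\|su+X\|-2s.$$

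This function is convex in $s$, and $0\le\Gamma_u\le2\|X\|$. The upper bound and the Taylor expansion at $u/2$ give a constant $C$ with $\Gamma_u(1/2)\le C\|X\|^2$ for all $X$ and all $u\in U$. For $0<\varepsilon\le1/4$, convexity yields

$$\frac{\Gamma_u(1+\varepsilon)-\Gamma_u(1-\varepsilon)}{2\varepsilon}\ge\frac{\Gamma_u(1-\varepsilon)-\Gamma_u(1/2)}{1/2-\varepsilon}\ge-4C\|X\|^2.$$

Summing over $U=-U$, we obtain

$$\sum_{u\in U}\big(\|(1+\varepsilon)u-X\|-\|(1-\varepsilon)u-X\|\big)\ge2K\varepsilon-4CK\varepsilon\|X\|^2. \tag{4.2}$$

Choose $M>0$ with $M\delta\ge G(0)+2$. Then choose $\varepsilon\in(0,1/4]$ so small that

$$4CMK\varepsilon\le\kappa/2,\qquad 2M(K+1)\varepsilon\le1.$$

Let $\mu^\pm$ consist of the density $g^\pm$ together with a mass $M$ at each point $(1\pm\varepsilon)u$, $u\in U$. The total masses are equal, and $F(0,1)=G(0)+2MK\varepsilon$.

**Step 3: The bound.** Let $\|X\|\le\delta$. Since the masses are equal, $F(X,r)\ge\int\|Y-X\|\,d(\mu^+-\mu^-)$. By (4.1) and (4.2),

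$$F(X,r)+\omega(X)\ge F(0,1)+\tfrac\kappa2\|X\|^2.$$

Now let $\|X\|\ge\delta$ and $\theta=X/\|X\|$. Then

$$\|-\theta-X\|-\|\theta-X\|=2\min\{1,\|X\|\}\ge2\delta.$$

Take $u\in U$ within distance $\delta/2$ of $\theta$. The distances from $X$ to the two points $\pm(1+\varepsilon)u$ differ by at least $\delta-2\varepsilon$. Hence $F(X,r)\ge M(\delta-2\varepsilon)\ge F(0,1)+1$.

The lemma follows with $\beta=\min\{\kappa/2,1\}$. □

### 4.2 Finite Instances

**Theorem 4.1.** *Let $d\ge2$ and $t\ge0$.*

*(i) If the norm is neither Euclidean nor exceptional, there is an instance with unit weights in which optimal annuli exist, have positive cost, and have at most one demand point on the boundary. If $t>0$, one of them has no demand point on its boundary.*

*(ii) If the norm is Euclidean or exceptional, there is a weighted instance in which optimal annuli exist, have positive cost, and have exactly two demand points on the boundary.*

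*Proof.* Take the data of Lemma 4.2, in Case I for (i) and in Case II for (ii). Let $W$ be the common mass of $\mu^+$ and $\mu^-$. Choose $\xi\in(0,\delta)$ so that $\mu^+$ is supported in $\{N>1+\xi\}$ and $\mu^-$ in $\{N<1-\xi\}$. Put

$$\eta=\frac{\beta\xi^2}{96},\qquad t_0=\min\Big\{\frac\xi4,\frac\eta{2W+1}\Big\}.$$

Multiplying all demand points and the width by a common positive factor only rescales the problem. We may therefore assume $0\le t\le t_0$.

**The instance.** For large $\nu$ there are distinct points $Y_1^\pm,\dots,Y_\nu^\pm$, in the two open sets just named, such that

$$\Big|\frac W\nu\sum_{j=1}^\nu\psi(Y_j^\pm)-\int\psi\,d\mu^\pm\Big|\le\eta \tag{4.3}$$

for every function $\psi$ that is $1$-Lipschitz with respect to $N$. To obtain them, divide each support into small cells, round the masses of the cells to multiples of $W/\nu$ while keeping their sum, and separate coincident points slightly.

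The demand points are these $2\nu$ points, each of weight $1$, together with the anchors. The anchor has weight $1$ in Case I, and each anchor has weight $\nu/W$ in Case II. Write $f=f_0+f_T$, where $f_T$ is the cost of the anchors.

**The optimal centres.** We have $f_T(0,1)=0$, and (2.1) gives $(W/\nu)f_T(X,r)\ge\omega(X)-t$. The function $Y\mapsto\big|\|Y-X\|-r\big|$ is $1$-Lipschitz for every $(X,r)$. So (2.1) and (4.3) give

$$\frac W\nu f(X,r)\ge F(X,r)+\omega(X)-3\eta,\qquad \frac W\nu f(0,1)\le F(0,1)+2\eta.$$

If $\|X\|\ge\xi/4$, Lemma 4.2 now yields

$$\frac W\nu\big(f(X,r)-f(0,1)\big)\ge\frac{\beta\xi^2}{16}-5\eta=\eta. \tag{4.4}$$

On the ball $\|X\|\le\xi/4$, the cost tends uniformly to infinity with $r$. Hence optimal annuli exist, and each has $\|X\|<\xi/4$.

**The optimal radii.** Fix $X$ with $\|X\|<\xi/4$, and let $I=[1-\xi/2,\,1+\xi/4]$. For $r\in I$,

$$\|Y_j^--X\|<1-\tfrac34\xi<r,\qquad \|Y_j^+-X\|>1+\tfrac34\xi>r+t.$$

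So none of the $2\nu$ points is on the boundary, and $f_0(X,\cdot)$ is a positive constant on $I$. This function is convex in $r$, so the constant is its minimum.

The anchors are at distances between $1-\xi/4$ and $1+\xi/4$ from $X$, and $t\le\xi/4$. Thus every minimizer of $f_T(X,\cdot)$ lies in $I$. It follows that the minimizers of $f(X,\cdot)$ are exactly those of $f_T(X,\cdot)$.

An optimal annulus therefore has positive cost, and only anchors can be on its boundary. In Case II, Theorem 2.1 shows that both anchors are on it. In Case I there is only one anchor. If $t>0$ and $X$ is an optimal centre in Case I, then every $r$ with $\|e-X\|-t<r<\|e-X\|$ is optimal and leaves no demand point on the boundary. □

**Note.** *By (4.4), every minimizing sequence in these instances is bounded. Allowing strips or other limits of annuli would not change their optimal solutions.*

Say that a norm has the **incidence property for width $t$** if, in every instance, every optimal annulus of positive cost has at least two demand points on its boundary.

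**Corollary 4.1.** *For $d\ge2$ and $t\ge0$, a norm on $\mathbb R^d$ has the incidence property for width $t$ if and only if it is Euclidean or exceptional. In particular:*

*(a) for $2\le d\le7$, only Euclidean norms have it;*

*(b) for $d=8$, exactly two norms have it, up to linear isometry;*

*(c) no polyhedral norm, and no $\ell_p$ norm with $p\ne2$, has it in any dimension $d\ge2$.*

*Proof.* The equivalence follows from Theorems 2.1 and 4.1, and it implies (a). For $d=8$, an exceptional norm has $k=7$, and we can rescale $z$ so that $\sigma(z)=|z|$. With Lemma 2.2 this gives (b).

For (c), Theorem 3.1 shows that the property requires $N\operatorname{tr}(Q\nabla^2N)=\lambda>0$ on every open set where $N$ is smooth. A polyhedral norm is linear on an open set, so it fails this condition. This covers $p=1$ and $p=\infty$.

Let $1<p<\infty$. At a point $x$ with $\|x\|_p=1$ and positive coordinates,

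$$\nabla^2N=(p-1)\big(\operatorname{diag}(x_i^{p-2})-bb^T\big),\qquad b_i=x_i^{p-1}.$$

If $p>2$, this matrix tends to $0$ as $x\to e_1$. If $p<2$, choose $i$ with $Q_{ii}>0$. Then $\operatorname{tr}(Q\nabla^2N)\to\infty$ as $x_i\to0$. Both conclusions contradict the condition. □

## Chapter 5. Conclusions

### 5.1 Summary

We have found all norms under which an optimal annulus of finite radius and positive cost must have two demand points on its boundary. The answer does not depend on the width. Up to dimension seven, the property characterizes Euclidean distance. From dimension eight onward it also holds for the norms (2.3), in which $\sigma$ is arbitrary.

For Euclidean and exceptional norms, the centre of such an annulus satisfies $d_i(X)-d_j(X)\in\{0,\pm t\}$ for some pair $i\neq j$. These sets take the place of the bisectors and hyperbolas searched in [1]. For every other norm, a search restricted to annuli with two boundary points can miss all optimal solutions, even when the weights are equal.

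### 5.2 Future Work

Theorem 4.1 gives no useful bound on the number of demand points. It would be interesting to know the smallest counterexample for a given norm, especially for $\ell_p$ with $p$ close to $2$. Our proofs also use the symmetry of the norm, so the classification for asymmetric gauges is left open. So is the case in which one norm defines the annulus and another measures the distances.
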